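# Multi-Target Speculative Sampling: Shared Drafts and Theoretical Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one step of speculative sampling in which a single list of drafts serves $m$ output streams. The list has $K_i$ independent tokens from each draft distribution $p_i$. The outputs must be independent, with possibly different target distributions $q_1,\dots,q_m$. All distributions are known and the vocabulary is finite. If every output is to be a draft, then $\prod_j q_j(S)\ge\prod_i p_i(S)^{K_i}$ must hold for every set of tokens $S$. This subset condition is known to be sufficient for $m=1$, and we show that it is not for $m=2$.

Our main result is that it is always nearly sufficient. If it holds with exponents $c_i$, then $(1+\varepsilon)c_i+O(\varepsilon^{-6}m)$ drafts from model $i$ admit a rule that is exactly lossless and never rejects. The constant is absolute, and an additive term of order $m$ is unavoidable. The theorem proves that the rule exists and does not compute it efficiently. For one draft model and a stronger, additive condition, we give an explicit polynomial-time rule that also handles adaptively chosen targets.

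## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) lets a small model propose tokens that a large model then verifies, without changing the output distribution. Proposing several drafts raises the acceptance probability (Sun et al., 2023). Khisti et al. (2025) showed that it can remove rejections entirely, even when the draft distribution $p$ differs from the target $q$. With two drafts this happens exactly when $q(S)\ge p(S)^2$ for every set of tokens $S$. The criterion has since been extended to any number of drafts and draft models.

These results concern one output. A context is often continued several times, for instance by parallel samples, at several temperatures, or by several fine-tuned models. Each stream can be given its own drafts, but a token that one stream discards may be the token that another needs. We ask how many drafts are required when the streams share them.

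The difficulty is that the outputs must remain exactly independent although they come from the same random list. For one output, the feasibility constraints are indexed by subsets of the vocabulary $\Omega$. For $m$ outputs they are indexed by subsets of $\Omega^m$. We show that the subsets of $\Omega$ still determine the answer, up to a factor $1+\varepsilon$ and a number of drafts per model that is linear in $m$.

### 1.1 Main Contributions

All results concern one selection step, with independent drafts and known distributions on a finite vocabulary.

- For any number of draft models and any $m$ targets with independent outputs, the subset condition becomes sufficient for acceptance probability one when each exponent $c_i$ is raised to $(1+\varepsilon)c_i+O(\varepsilon^{-6}m)$ (Theorem 1). For one draft model, this determines the least list size asymptotically whenever that size is much larger than $m$.
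- The subset condition can underestimate the list size by $(m-1)/2$, and sharing can save a factor approaching $m$ over private lists (Theorem 2).
- When rejections are allowed, the streams are independent, and every model supplies many more than $m$ drafts, a convex program gives the optimal expected number of acceptances up to a factor $1-o(1)$ (Theorem 3).
- For one draft model, an explicit rule serves any adaptive sequence of targets whose individual exponents sum to at most the list size (Theorem 4).

## 2 Background and Related Work

Sun et al. (2023) posed token-level selection as an optimal transport problem. Khisti et al. (2025) decomposed the optimal rule into a selection step and a single-draft verification step, and solved the case of two identical drafts. Hu et al. (2025) proved that, for one output and any draft law, the optimal acceptance probability is

$$\min_{S\subseteq\Omega}\big\{q(S)+1-\Pr(\text{all drafts lie in }S)\big\}.\tag{1}$$

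For i.i.d. drafts, the resulting feasibility condition has the same form as the theorem of Border (1991) on auctions. Thomas and Pal (2025) compute near-optimal rules by convex minimization. Thomas et al. (2026) treat several draft paths, and Rowan et al. (2025) couple a list to a target through common randomness. Block and Polyanskiy (2023) study approximate selection. Each of these works produces one target token or sequence.

Qin et al. (2025) obtain several i.i.d. outputs from one list by repeated rejection sampling, without determining the least list size. On a two-token vocabulary with one draft model and $K\ge m$, our problem reduces to comparing a sum of independent Bernoulli variables with a binomial variable. The subset condition is then exact, by results of Proschan and Sethuraman and of Ma; see Klenke and Mattner (2010, Section 1.5). These are the closest earlier results that we know, and their conclusion fails on three tokens (Example 1).

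Our proof uses the coupling theorem of Strassen (1965), the inequality of Finner (1992), and the polymatroid sum theorem of Edmonds (1970). The idea of repeatedly closing up a small critical set is adapted from Friedman and Pippenger (1987).

## 3 Token-Level Selection for Several Targets: Theoretical Analysis

Let $p_1,\dots,p_d$ and $q_1,\dots,q_m$ be distributions on a finite set $\Omega$. For positive integers $K=(K_1,\dots,K_d)$, the list $X^K$ consists of independent tokens, $K_i$ of them drawn from $p_i$.

**Problem 1 (Rejection-Free Selection).** Call $K$ *sufficient* if some randomized rule selects distinct positions $I_1,\dots,I_m$ of $X^K$ such that
$$(X_{I_1},\dots,X_{I_m})\sim q_1\otimes\cdots\otimes q_m .$$
Determine which $K$ are sufficient.

If all drafts lie in $S$, then so do all outputs. A sufficient $K$ therefore satisfies the *subset condition*

$$\prod_{j=1}^m q_j(S)\ \ge\ \prod_{i=1}^d p_i(S)^{c_i}\qquad\text{for all }S\subseteq\Omega\tag{2}$$

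with $c_i=K_i$. This is necessary even if streams may reuse a position. For $m=1$ it is also sufficient, by (1).

**Example 1.** Let $p$ be uniform on $\{0,1,2\}$, with $K=3$, $q_1=(2,6,1)/9$ and $q_2=(2,1,6)/9$. Condition (2) holds, with equality for $\{0,1\}$ and $\{0,2\}$. Equality for $S$ means that, almost surely, the outputs lie in $S$ exactly when the drafts do. The same must then hold for the intersection $\{0\}$. But $q_1(0)q_2(0)=4/81$ and $p(0)^3=3/81$, so $K=3$ is not sufficient.

Our main result bounds the extent of this failure.

**Theorem 1 (Near-Sufficiency of the Subset Condition).** *There is an absolute constant $C$ with the following property. Suppose that (2) holds for real numbers $c_1,\dots,c_d>0$, and let $0<\varepsilon\le1$. Then $K$ is sufficient whenever*
$$K_i\ \ge\ (1+\varepsilon)c_i+C\varepsilon^{-6}m\qquad\text{for every }i.$$

The parameter $\varepsilon$ affects only the number of drafts. The outputs have exactly the required joint law, and no rejection ever occurs. The proof gives $C=5\cdot10^6$, and we have not optimized either $C$ or the exponent $6$.

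For one draft model, let $K^\star$ be the least sufficient size, and let $c^\star$ be the least $c\ge m$ satisfying (2). If there is no such $c$, no finite list suffices. Otherwise, taking $\varepsilon=(m/c^\star)^{1/7}$ gives

$$c^\star\ \le\ K^\star\ \le\ c^\star\Big(1+(C+2)\,(m/c^\star)^{1/7}\Big).$$

Thus $K^\star=\Theta(c^\star)$ on every instance, and $K^\star/c^\star\to1$ uniformly as $c^\star/m\to\infty$.

The proof is in Appendix A. It compares the probabilities that the drafts and the outputs belong to a decreasing family of multisets. A negative moment bound for a random permanent gives this comparison up to a factor depending only on $m$ and $\varepsilon$, which handles very rare families. For the other families we construct a coupling whose failure is confined to an unlikely event that is independent of the outputs. A slight enlargement of the list then removes both errors.

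The next result, proved in Appendix B, shows that a term linear in $m$ is needed.

**Theorem 2.** *For every $m\ge2$ and real $c>m$, there is an instance with one draft model that satisfies (2) with exponent $c$ and has*
$$K^\star\ge c+(m-1)/2.$$
*In this instance, rejection-free selection from disjoint private lists needs more than $m(c-1)$ drafts in total.*

By Theorem 1, a shared list for this instance needs only $(1+o(1))c$ drafts when $c/m\to\infty$.

**Remark 1.** Theorem 1 does not extend to arbitrary joint output laws. Let $p$ be uniform on $n$ tokens and require $Y_1=Y_2\sim p$. The analogue of (2) holds with $c=1$, yet $n+1$ drafts are needed to guarantee two equal tokens.

We now allow rejections.

**Definition 1 (Independent Streams).** An *independent-stream scheme* returns pairs $(Y_j,F_j)$ that are independent over $j$, with $Y_j\sim q_j$ and $F_j\in\{0,1\}$. The outputs with $F_j=1$ are called accepted and must be drafts at distinct positions. Let $A^\star(K)$ be the largest possible value of $\mathbb E\sum_jF_j$.

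In such a scheme, a stream learns nothing about the others from its token or its acceptance. Define the convex program

$$V(K)=\max\Big\{\sum_j a_j(\Omega)\ :\ 0\le a_j\le q_j,\quad \prod_j\big(1-a_j(S^c)\big)\ge\prod_ip_i(S)^{K_i}\ \ \forall S\Big\},$$

where the $a_j$ are measures on $\Omega$. For $m=1$, its value is (1).

**Theorem 3.** *Always $A^\star(K)\le V(K)$. If $0<\varepsilon<1/2$ and $K_i\ge C\varepsilon^{-7}m$ for every $i$, then $A^\star(K)\ge(1-2\varepsilon)V(K)$.*

The proof is in Appendix C.

## 4 Faster Selection for Adaptive Requests

Theorem 1 obtains its rule from a transport problem of exponential size. We now give an efficient rule for one draft model $p$, under a stronger hypothesis. Define the *price* of a target by
$$\kappa(q)=\min\{c\ge1:\ q(S)\ge p(S)^c\text{ for all }S\},$$
with $\kappa(q)=\infty$ if there is no such $c$.

**Theorem 4.** *Draw $K$ tokens independently from $p$. A client submits targets $q_1,q_2,\dots$, each depending only on earlier outputs and on randomness independent of the drafts. Suppose that $\sum_j\kappa(q_j)\le K$ always. Then the rule below answers every request with an unused draft whose conditional law, given the earlier outputs and the requests so far, is $q_j$.*

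*With $n=|\Omega|$, a request takes $O(n^2+K\log n)$ elementary real operations and at most $n$ solutions of monotone scalar equations. Every price function with the same guarantee for all $K$ is pointwise at least $\kappa$.*

The rule stores the number $k$ of unused drafts, their current law $\tilde p$, and a budget $b$. Initially $(k,\tilde p,b)=(K,p,K)$. On request $q$, put $c=\kappa(q)k/b$. If $c=1$, return the first unused draft. Otherwise put $\gamma=(k-c)/(k-1)$ and proceed as follows.

1. Partition $[0,1]$ into sets $I_x$ with $|I_x|=\tilde p(x)$ and $\int_{I_x}cu^{c-1}du=q(x)$.
2. For each unused draft $X$, draw $U$ uniformly from $I_X$. Its score is $U$ with probability $1-\gamma$. Otherwise its score is $U\xi^{1/(1-\gamma)}$, with $\xi$ uniform on $[0,1]$.
3. Return the draft with the largest score, say $t$. Reset $\tilde p(x)$ to the mass of $I_x$ under the distribution function $H(u)=\min(u^\gamma,ut^{\gamma-1})$. Discard the other scores.

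In both cases, decrease $k$ by $1$ and $b$ by $\kappa(q)$. Correctness is proved in Appendix D.

## 5 Conclusion

For independent drafts and independent outputs, the subset condition governs rejection-free selection with any number of draft models and targets. It is accurate up to a factor $1+\varepsilon$ and $O(\varepsilon^{-6}m)$ drafts per model. We do not know whether $c_i+O(m)$ drafts always suffice, which would match Theorem 2. We also do not know whether the rule of Theorem 1 can be implemented in polynomial time.

## Appendix A. Proof of Theorem 1

### A.1 Reduction and Parameters

We regard $X^K$ as a multiset. Let $Y$ be the multiset of independent tokens $Y_j\sim q_j$. A family $\mathcal U$ of multisets is *$m$-generated* if it consists of all multisets that contain a member of some fixed family of multisets of size at most $m$. Its complement $\mathcal D$ is *decreasing*, meaning closed under deleting tokens.

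We use the weighted form of Hall's theorem (Strassen, 1965). Two distributions on finite sets can be coupled within a relation if and only if every set has probability at most that of its neighborhood. Apply this to the relation "the output tuple is contained in the list as a multiset". It then suffices to prove

$$\Pr(X^K\in\mathcal D)\le\Pr(Y\in\mathcal D)\tag{3}$$

whenever $\mathcal U=\mathcal D^c$ is $m$-generated. Fix such a $\mathcal D$ and put $y=\Pr(Y\in\mathcal D)$.

Set
$$r=\lceil8/\varepsilon\rceil\ge8,\qquad\eta=1/r,\qquad M=4mr^6.$$
Replace each $c_i$ by the least multiple of $r^2$ that is at least $\max(c_i,M)$. This preserves (2) and increases $c_i$ by at most $M$. With these new values, put
$$\lambda=\sum_ic_ip_i,\qquad k_i=(1+6\eta)c_i.$$
Condition (2) forces each $q_j$ to be supported on the support of $\lambda$, so we may assume $\lambda>0$. We write $p\cdot z=\sum_xp(x)z(x)$ and $(t)_m=t(t-1)\cdots(t-m+1)$.

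**Lemma 1 (Amplification).** *Let $\mathcal D'$ be decreasing, and let $b_i'\ge\theta b_i$ be positive integers, with $\theta\ge1$. Then $\Pr(X^{b'}\in\mathcal D')\le\Pr(X^b\in\mathcal D')^\theta$.*

*Proof.* Finner's inequality concerns events $A_R$, each determined by a set $R$ of independent coordinates. It states that $\Pr(\bigcap_RA_R)\le\prod_R\Pr(A_R)^{\omega_R}$ whenever $\omega_R\ge0$ and $\sum_{R\ni t}\omega_R\le1$ for every coordinate $t$.

Let $R$ range over the sublists with $b_i$ drafts from model $i$, and give them equal weights summing to $\theta$. A coordinate from model $i$ has total weight $\theta b_i/b_i'\le1$. If the list lies in $\mathcal D'$, so does every sublist. ∎

### A.2 Rare Families

**Lemma 2.** *For every $z\in[0,1]^\Omega$, we have $\prod_j(q_j\cdot z)\ge\prod_i(p_i\cdot z)^{c_i}$.*

*Proof.* Write $z=\int_0^1\mathbf 1_{S_t}\,dt$ with $S_t=\{z>t\}$. Then

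$$\prod_j(q_j\cdot z)^{1/m}\ge\int_0^1\prod_jq_j(S_t)^{1/m}dt\ge\int_0^1\prod_ip_i(S_t)^{c_i/m}dt\ge\prod_i\int_0^1p_i(S_t)^{c_i/m}dt\ge\prod_i(p_i\cdot z)^{c_i/m}.$$

The four steps use concavity of the geometric mean, condition (2), Chebyshev's integral inequality for nonnegative nonincreasing functions, and Jensen's inequality with $c_i\ge m$. ∎

**Lemma 3.** $\Pr(X^k\in\mathcal D)\le r^{3mr}\,y$.

*Proof.* A *block* is a list $X$ with $b_i=(r+4)c_i/r^2\le c_i$ drafts from model $i$. Put $w_j=q_j/\lambda$ and
$$Z=\sum_\pi\prod_{j=1}^mw_j(X_{\pi(j)}),$$
where $\pi$ ranges over injections from $\{1,\dots,m\}$ to the positions of the block.

**First moment.** For $(x_1,\dots,x_m)\in\Omega^m$, the expected number of injections with $X_{\pi(j)}=x_j$ for all $j$ is at most $\prod_j\sum_ib_ip_i(x_j)\le\prod_j\lambda(x_j)$. If $X\in\mathcal D$, every tuple taken from $X$ lies in $\mathcal D$. Hence
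$$\mathbb E[\mathbf 1_{\mathcal D}(X)Z]\le y.\tag{4}$$

**Removing the injectivity constraint.** Let
$$Z_0=\min_{|T|=m}\ \prod_j\sum_{t\notin T}w_j(X_t),$$
where $T$ ranges over sets of positions. We claim that $Z\ge Z_0$, and may assume $Z_0>0$. Choose $\pi(1),\dots,\pi(m)$ in turn, taking $\pi(j)$ among the unused positions with probability proportional to $w_j$. The product of the normalizing constants is at least $Z_0$, as one sees by taking $T$ to be the image of $\pi$. So $\pi$ has probability at most $\prod_jw_j(X_{\pi(j)})/Z_0$. Summing over $\pi$ proves the claim.

Let $R$ be a uniformly random sublist of the block with $(r+2)c_i/r^2$ drafts from model $i$, and put $W_j=\sum_{t\in R}w_j(X_t)$. The sublist omits $2c_i/r^2\ge2m$ drafts of model $i$, and $(2c_i/r^2-m)/b_i\ge1/(r+4)$. Given $X$, it therefore avoids a minimizing $T$ with probability at least $(r+4)^{-m}$. In that case $\prod_jW_j\le Z_0\le Z$. Consequently
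$$\mathbb EZ^{-\eta}\le(r+4)^m\,\mathbb E\prod_jW_j^{-\eta}.\tag{5}$$

**Laplace transform.** Fix $s\in(0,\infty)^m$. Put
$$J=\{j:s_j>r\},\qquad u=\sum_{j\in J}s_jw_j,\qquad z=e^{-u},\qquad \ell=-\sum_ic_i\log(p_i\cdot z).$$
Since $-\log a\ge1-a$ and $1-e^{-u}\ge ue^{-u}$,
$$\ell\ge\lambda\cdot(1-z)\ge\lambda\cdot(uz)=\sum_{j\in J}s_j\,(q_j\cdot z).$$
Lemma 2 and the inequality $a\le re^{a/r}$, applied to each $a=s_j(q_j\cdot z)$, give
$$e^{-\ell}\le\prod_{j\in J}(q_j\cdot z)\le e^{\ell/r}\prod_{j\in J}\frac r{s_j}.$$
With $\tau=\frac{r+2}{r(r+1)}$, it follows that
$$\mathbb E\,e^{-\sum_js_jW_j}\le e^{-\ell(r+2)/r^2}\le\prod_{j=1}^m\min(1,r/s_j)^\tau .$$

**Negative moment.** Use $W^{-\eta}=\Gamma(\eta)^{-1}\int_0^\infty s^{\eta-1}e^{-sW}ds$ for each $j$. Since $\tau/(\tau-\eta)=r+2$,
$$\mathbb E\prod_jW_j^{-\eta}\le\left[\frac{r^\eta}{\Gamma(\eta)}\Big(\frac1\eta+\frac1{\tau-\eta}\Big)\right]^m=\left[\frac{r^\eta(r+2)}{\Gamma(1+\eta)}\right]^m\le[2(r+2)]^m.$$
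The last step uses $r^{1/r}\le1.3$ and $\Gamma(1+\eta)\ge0.88$. By (5),
$$\mathbb EZ^{-\eta}\le[2(r+2)(r+4)]^m\le r^{3m}.$$
In particular $Z>0$ almost surely. Hölder's inequality and (4) now yield
$$\Pr(X\in\mathcal D)^{r+1}\le\mathbb E[\mathbf 1_{\mathcal D}Z]\,\big(\mathbb EZ^{-1/r}\big)^r\le r^{3mr}y.$$
The list $X^k$ contains $r+1$ independent blocks, because $(r+1)(r+4)\le r^2+6r$. If $X^k\in\mathcal D$, all of them lie in $\mathcal D$. ∎

### A.3 A Coupling with Poisson Lists

A *Poisson list of intensity $\nu$* contains an independent $\mathrm{Poisson}(\nu(x))$ number of copies of each token $x$.

**Lemma 4.** *Let $a_1,\dots,a_t$ be subprobability measures on a finite set $A_0$, with*
$$\prod_j(1-a_j(A))\ge e^{-\nu(A)}\qquad\text{for all }A\subseteq A_0.$$
*Then distinct entries of a Poisson list of intensity $\nu$ can be assigned to streams so that, independently over $j$, stream $j$ receives $x$ with probability $a_j(x)$ and otherwise receives nothing.*

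*Proof.* Each function $h_j(A)=-\log(1-a_j(A))$ is finite, nondecreasing and supermodular. Let $P_j$ be the polyhedron of measures $\nu_j$ with $\nu_j(A)\ge h_j(A)$ for all $A$. We first show that $\nu\in\sum_jP_j$, by Edmonds' greedy argument.

Suppose not. The sum is an upward closed polyhedron, so some $v\ge0$ satisfies $v\cdot\nu<\sum_j\min_{P_j}v\cdot\nu_j$. Order the tokens by decreasing $v$, and let $\nu_j$ consist of the successive increments of $h_j$ along this order. Supermodularity gives $\nu_j\in P_j$. But
$$\sum_jv\cdot\nu_j=\int_0^\infty\sum_jh_j(\{v>s\})\,ds\le\int_0^\infty\nu(\{v>s\})\,ds=v\cdot\nu,$$
which is a contradiction.

Write $\nu=\sum_j\nu_j$ with $\nu_j\in P_j$, and split the list into independent Poisson lists of these intensities. List $j$ meets $A$ with probability $1-e^{-\nu_j(A)}\ge a_j(A)$. Apply Hall's theorem separately to each list, with "nothing" always available. ∎

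Condition (2) gives the hypothesis of Lemma 4, with intensity close to $\lambda$, only for small sets. The next construction applies the lemma only on such sets.

**Lemma 5.** *Let $\Pi$ be a Poisson list of intensity $(1+3\eta)\lambda$, and let $\delta=2^me^{-mr^3}$. Then $\Pr(\Pi\in\mathcal U)\ge(1-\delta)(1-y)$.*

*Proof.* Call $B\subseteq\Omega$ *small* if $\lambda(B)\le\eta M$. Define
$$h(B)=-\sum_{j=1}^m\log q_j(B^c),\qquad\sigma(B)=(1+2\eta)\lambda(B)-h(B).$$
If $B$ is small, then $p_i(B)\le\eta$ for all $i$. Condition (2) and the bound $-\log(1-a)\le a+a^2$ for $a\le1/2$ give $h(B)\le(1+\eta)\lambda(B)$. Thus $q_j^B=q_j(\cdot\mid B^c)$ is defined, and
$$\sigma(B)\ge\eta\lambda(B)\qquad\text{for small }B.\tag{6}$$

**The process.** The state consists of the set $J$ of unserved streams, a set $B$ of closed tokens, and a load on each token. Initially all streams are unserved, $B=\emptyset$, and all loads are zero. A token $x$ is *exhausted* when its load reaches $\eta\lambda(x)$. Put $\Lambda=\eta^3M/2=2mr^3$.

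The process succeeds when $J=\emptyset$. It aborts if the total load reaches $\Lambda$ first. Until then it takes the following steps.

- *Running step, taken when no token outside $B$ is exhausted.* Each $j\in J$ is served with token $x$ at rate $q_j^B(x)$. The load on $x$ grows at rate $v(x)=\sum_{j\in J}q_j^B(x)$. The step ends at the first service, new exhaustion or abort.
- *Closing step, triggered by an exhausted token $x\notin B$.* Let $B'$ minimize $\sigma$ among the small supersets of $B\cup\{x\}$. Independently, each $j\in J$ is served with $x'\in B'\setminus B$ with probability $q_j^B(x')$, and otherwise remains unserved. Replace $B$ by $B'$. This step takes no time.

Ties are broken in a fixed way. There are finitely many steps, since $J$ only shrinks and each closing step enlarges $B$.

**The closing step is well defined.** Let $G$ be the set of tokens that have triggered a closing step. We maintain three properties:

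1. $B$ is small.
2. $\sigma(B)\le\sigma(B'')$ for every small $B''\supseteq B$.
3. $\sigma(B)\le2\lambda(G)$.

They hold initially by (6). Suppose that $x$ triggers a step, and put $G'=G\cup\{x\}$. Every token in $G'$ is exhausted, so $\eta\lambda(G')\le\Lambda$. By (6) and property 3,
$$\lambda(B\cup\{x\})\le2\lambda(G')/\eta\le2\Lambda/\eta^2=\eta M.$$
Hence $B'$ exists, and it has properties 1 and 2. Since $h$ is nondecreasing,
$$\sigma(B')\le\sigma(B\cup\{x\})\le\sigma(B)+2\lambda(x),$$
which gives property 3.

For $A\subseteq B'\setminus B$, the set $B\cup A$ is small. Property 2 for $B$ gives $h(B\cup A)-h(B)\le(1+2\eta)\lambda(A)$. Therefore
$$\prod_{j\in J}\big(1-q_j^B(A)\big)\ge\prod_{j=1}^m\big(1-q_j^B(A)\big)\ge e^{-(1+2\eta)\lambda(A)}.\tag{7}$$

**Realizing the process from the drafts.** Split $\Pi$ into independent lists of intensities $\eta\lambda$ and $(1+2\eta)\lambda$. Represent the copies of $x$ in the first list as a unit-rate Poisson process on $[0,\eta\lambda(x)]$.

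During a running step, scan this interval at speed $v(x)$, so that the scanned length equals the load. Give the first point found, say a copy of $x$, to stream $j$ with probability $q_j^B(x)/v(x)$. Given the history, the unscanned parts are independent Poisson processes, so the service rates are correct.

During a closing step, apply Lemma 4 to the copies of tokens of $B'\setminus B$ in the second list. Its hypothesis is (7), and those copies have not been inspected before. On success, all $m$ served tokens are distinct entries of $\Pi$. Thus
$$\Pr(\Pi\in\mathcal U)\ge\Pr(\text{success, and the served multiset lies in }\mathcal U).\tag{8}$$

**Realizing the process from the outputs.** We bound the right side of (8) using a second realization. Draw $Y_j\sim q_j$ and $E_j\sim\mathrm{Exp}(1)$, all independently. Serve $j$ with $Y_j$ at time $E_j$, or earlier if $Y_j$ enters $B$ in a closing step.

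Given the history, the unserved tokens have laws $q_j^B$ and their remaining clocks are $\mathrm{Exp}(1)$, all independently. So this realizes the same process. The total load grows at rate $|J|$ and therefore never exceeds $\sum_jE_j$. Success is certain on the event $\{\sum_jE_j<\Lambda\}$, **which is independent of $Y$**. By Markov's inequality, its complement has probability at most $2^me^{-\Lambda/2}=\delta$. The right side of (8) is therefore at least $(1-\delta)\Pr(Y\in\mathcal U)$. ∎

### A.4 Returning to Lists of Fixed Size

**Lemma 6.** $\Pr(X^k\in\mathcal U)\ge\Pr(\Pi\in\mathcal U)$.

*Proof.* The list $\Pi$ can be formed by drawing $N_i\sim\mathrm{Poisson}((1+3\eta)c_i)$ tokens from each $p_i$. We replace $N_i$ by $k_i$ for one model at a time. Condition on the drafts of the other models. The event $\mathcal U$ then becomes an $m$-generated event in the drafts of model $i$.

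Drop the subscript $i$. Let $f(t)$ be the probability of this event with $t$ drafts, and put $\varphi=f(k)$ and $\mu=\mathbb EN$. We must show that $\mathbb Ef(N)\le\varphi$. We may assume $\varphi<1$, so that $f(0)=0$.

For $t\le k$, Lemma 1 gives
$$f(t)\le1-(1-\varphi)^{t/k}\le\varphi-\varphi(1-\varphi)(1-t/k),$$
where we used $(1-\varphi)^{-a}\ge1+a\varphi$ for $a\ge0$. Since $\mathbb E(1-N/k)^+\ge1-\mu/k\ge\eta$,
$$\mathbb E\big[(f(N)-\varphi)\mathbf 1_{N\le k}\big]\le-\eta\varphi(1-\varphi).\tag{9}$$

For $t>k$, a random $k$-sublist retains any given set of at most $m$ positions with probability at least $(k)_m/(t)_m$. Hence $f(t)\le\varphi\,(t)_m/(k)_m$. Also,
$$\mathbb E[(N)_m\mathbf 1_{N>k}]=\mu^m\Pr(N>k-m),\qquad \mu^m\le(k)_m.$$
Together with $f\le1$, these facts yield
$$\mathbb E\big[(f(N)-\varphi)\mathbf 1_{N>k}\big]\le\min(\varphi,1-\varphi)\Pr(N>k-m).\tag{10}$$
We have $k-m-\mu\ge2\eta c$ and $\mu\le2c$. Chebyshev's inequality gives $\Pr(N>k-m)\le r^2/(2c)\le\eta/2$. So (10) is at most $\eta\varphi(1-\varphi)$, and adding (9) completes the proof. ∎

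### A.5 Removing Both Errors

Put $x=\Pr(X^k\in\mathcal D)$. For $r\ge8$ we have $r^3\ge2\log2+(3r^2+1)\log r$, and hence
$$2\delta\le\eta\,r^{-3mr^2}.\tag{11}$$
Lemma 3 gives the first bound below, and Lemmas 5 and 6 give the second:
$$y\ge r^{-3mr}x,\qquad y\ge1-\frac{1-x}{1-\delta}\ge x-2\delta(1-x).$$

If $x\le r^{-3mr^2}$, the first bound gives $y\ge x^{1+\eta}$. Otherwise (11) gives $2\delta\le\eta x$, and the second bound gives
$$y\ge x\big(1-\eta(1-x)\big)\ge x^{1+\eta}.$$
By Lemma 1, inequality (3) therefore holds whenever $K_i\ge(1+\eta)k_i$ for all $i$.

In terms of the original exponents,
$$(1+\eta)k_i\le(1+8\eta)(c_i+M)\le(1+\varepsilon)c_i+8mr^6.$$
Since $r\le9/\varepsilon$ and $8\cdot9^6<5\cdot10^6$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2

Choose $b\in(c-1,c)$ so that $[\,b+\frac{m-1}2,\ c+\frac{m-1}2)$ contains no integer. Choose $\xi\in(0,b)$ with $b+(m-1)\xi<c$. On $\Omega=\{0,\dots,m\}$, and for small $a>0$, put
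$$p(j)=a,\qquad q_j(j)=ba,\qquad q_j(l)=\xi a\qquad(j,l\ge1,\ l\ne j).$$
Each distribution places its remaining mass on $0$.

If $0\in S$ and $|S^c|=t\ge1$, then
$$\prod_jq_j(S)\ge1-ta\big(b+(m-1)\xi\big),\qquad p(S)^c=1-tac+O(a^2).$$
If $0\notin S\ne\emptyset$, then $\prod_jq_j(S)\ge(\xi a)^m$ and $p(S)^c\le(ma)^c$. Since $c>m$, condition (2) holds for all sufficiently small $a$.

The output $(1,\dots,m)$ has probability $(ba)^m$. A list of $K\ge m$ drafts contains all these tokens with probability at most
$$(K)_m\,a^m\le\Big(K-\frac{m-1}2\Big)^ma^m.$$
Thus $K^\star\ge b+(m-1)/2$, and the choice of $b$ gives the first claim. A private list of size $K'$ for stream $j$ must satisfy $ba\le K'a$. So $K'>c-1$, which gives the second. ∎

## Appendix C. Proof of Theorem 3

Given a scheme, put $a_j(x)=\Pr(Y_j=x,F_j=1)$. If all drafts lie in $S$, then no stream accepts a token of $S^c$. By independence, the latter event has probability $\prod_j(1-a_j(S^c))$. So $(a_j)$ is feasible for $V(K)$, which proves the upper bound.

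Conversely, let $(a_j)$ attain $V(K)$, and put $\theta=(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. Add a token $\bot$ and a fictitious draft model that always emits $\bot$. Any number of its drafts is available at no cost. Define
$$q_j'=\theta a_j+\big(1-\theta a_j(\Omega)\big)\delta_\bot .$$

These targets satisfy (2) with exponents $\theta K_i$ and with exponent $1$ for the new model. For sets omitting $\bot$, the right side of (2) is zero. For the other sets, use $1-\theta a\ge(1-a)^\theta$.

Since $(1+\varepsilon)\theta K_i+C\varepsilon^{-6}m\le K_i$, Theorem 1 selects independent tokens with laws $q_j'$. A stream that receives a real token accepts it. A stream that receives $\bot$ samples independently from the normalization of $q_j-\theta a_j$. This is an independent-stream scheme with value $\theta V(K)$. ∎

## Appendix D. Proof of Theorem 4

**The partition.** Suppose that $q(S)\ge\tilde p(S)^c$ for all $S$, and put $f(u)=cu^{c-1}$. We use a sliding window, as in the shadow construction of Beiglböck and Juillet (2016).

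Let $R\subseteq[0,1]$ be the unassigned set and $\Omega'$ the unassigned tokens. Let $\Phi_R(a)$ be the integral of $f$ over the leftmost part of $R$ of length $a$. We maintain
$$|R|=\tilde p(\Omega'),\qquad\int_Rf=q(\Omega'),\qquad q(S)\ge\Phi_R(\tilde p(S))\quad\text{for }S\subseteq\Omega'.$$
These conditions hold initially.

Take $x\in\Omega'$ and slide a window of length $\tilde p(x)$ through $R$. At the left end, its integral is at most $q(x)$, by the inequality for $\{x\}$. At the right end, it is at least $q(x)$, by the inequality for $\Omega'\setminus\{x\}$. Let $I_x$ be a window with integral $q(x)$, starting at offset $a$, and put $R'=R\setminus I_x$.

Consider $S\subseteq\Omega'\setminus\{x\}$. If $\tilde p(S)\le a$, then $\Phi_{R'}(\tilde p(S))=\Phi_R(\tilde p(S))\le q(S)$. Otherwise
$$\Phi_{R'}(\tilde p(S))=\Phi_R(\tilde p(S\cup\{x\}))-q(x)\le q(S).$$
So the construction continues. It creates at most $2n$ endpoints, and each window is found by a linear sweep and one monotone equation. This gives the stated running time.

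**One request.** Suppose that the $k$ unused drafts are i.i.d. with law $\tilde p$, that $1\le c\le k$, and that $q(S)\ge\tilde p(S)^c$ for all $S$. If $c=1$, then $q=\tilde p$, and returning the first draft leaves the others unchanged.

Let $c>1$, so that $0\le\gamma<1$. The variables $U$ of step 2 are i.i.d. uniform and determine the drafts. Each pair $(U,\text{score})$ has the law of $(\max(V,W),V)$, where $V$ and $W$ are independent with distribution functions $v^{1-\gamma}$ and $w^\gamma$. Here $W=0$ if $\gamma=0$. This is a construction of Marshall and Olkin (1967).

The winner is chosen using only the variables $V$. Its $U$ therefore has distribution function $u^{k(1-\gamma)}u^\gamma=u^c$, so its token has law $q$.

Condition on the winner's position, token and score $t$. The other pairs are then i.i.d., conditioned on $V<t$, so their $U$ has distribution function $H$. The function $H$ is concave with $H(0)=0$. A set of length $a$ thus has mass at most $H(a)\le a^\gamma$. When $c<k$, the new law $\tilde p'$ consequently satisfies
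$$\tilde p'(S)^{k-1}\le\tilde p(S)^{k-c}\qquad\text{for all }S.\tag{12}$$
This also holds when $c=1$.

**Induction.** Let the record consist of the client's randomness and all previous requests, outputs, selected positions and winning scores. We claim that, while $b>0$, the unused drafts are i.i.d. with law $\tilde p$ given the record, and that
$$k\ge b,\qquad\tilde p(S)^k\le p(S)^b\quad\text{for all }S.$$
This holds initially.

A request of price $\kappa\in[1,b]$ has $c=\kappa k/b\in[1,k]$ and $q(S)\ge p(S)^\kappa\ge\tilde p(S)^c$. It is therefore answered with conditional law $q$. If $\kappa=b$, no further request is possible. Otherwise $c<k$ and $k-1\ge b-\kappa$, and (12) gives
$$\tilde p'(S)^{k-1}\le\tilde p(S)^{k(b-\kappa)/b}\le p(S)^{b-\kappa}.$$
This completes the induction.

**Optimality of the price.** Let $\kappa'$ be another price function with the same guarantee, and suppose $\kappa'(q)<\infty$. Request $q$ a total of $m$ times from a list of $K=\lfloor m\kappa'(q)\rfloor+1$ drafts. Then $K\ge m$, and the necessity of (2) gives $\kappa(q)\le K/m$. Letting $m\to\infty$ yields $\kappa(q)\le\kappa'(q)$. ∎
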